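# On the convergence factor of truncated Invert-Lanczos processes

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

For an elliptic operator the Invert-Lanczos process converges superlinearly. Its truncation INVIT($k$) uses a $k$-dimensional trial subspace, and INVIT(3) is LOPCG with the exact inverse as preconditioner. We determine how much of the superlinear convergence survives truncation if the initial vector is close to the first eigenvector.

We assume that the distinct eigenvalues $\lambda_i$ vary regularly and are mildly separated. The initial error has size $\eta$ and a fixed direction whose eigencomponents decay at most polynomially. Then, for every fixed $k\ge3$ and small $\eta$, INVIT($k$) has a positive asymptotic convergence factor. As $\eta\to0$, this factor is asymptotically equal to $\lambda_1/\lambda_N$ with $N=\lceil\kappa\log\eta^{-2}\rceil$. The constant $\kappa$ is explicit and depends neither on $k$ nor on the direction of the error. For the Laplacian on a square, $\kappa=e^{1-\gamma_E}/\pi$, where $\gamma_E$ is Euler's constant.

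KEY WORDS: Elliptic eigenvalue problem; LOPCG; Lanczos methods; Superlinear convergence; Logarithmic capacity.

## 1. Introduction

Let $A$ be a self-adjoint, positive definite operator with compact inverse in an infinite-dimensional real Hilbert space. Its *distinct* eigenvalues are $\lambda_1<\lambda_2<\dots$, and its Rayleigh quotient is $\rho$. Neymeyr [12] arranges the preconditioned gradient eigensolvers in a hierarchy and studies it for the preconditioner $A^{-1}$. In the resulting iteration INVIT($k$), the new iterate $x_{j+1}$ is a Ritz vector for the smallest Ritz value of $A$ in
$$\operatorname{span}\{x_{j-k+2},\dots,x_j,A^{-1}x_j\},\qquad j=0,1,\dots,\tag{1}$$
where iterates with a negative index are omitted. The case $k=2$ is preconditioned steepest descent, and $k=3$ is the locally optimal preconditioned conjugate gradient method (LOPCG) [9].

Keeping all iterates gives the Invert-Lanczos process, whose asymptotic convergence factor is zero [8]. The experiments in [12, Sec. 3.5] show INVIT($k$) following this process closely during the first steps, already for small $k$. This suggests a question. At which factor does the convergence of INVIT($k$) finally settle, and how does this factor depend on $k$, on the spectrum and on the initial vector?

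### 1.1. Related results

Local convergence estimates for LOPCG and related methods are due to Ovtchinnikov [13], Benner and Liang [3], and Shen and Liang [20]. See [19] for a provably accelerated alternative. These are upper bounds in terms of condition numbers, and they do not tend to zero with the initial error. For linear systems, conjugate gradients with a wrong first direction either terminate or converge only linearly [5, 15]. We know of no published asymptotic formula for the convergence factor of LOPCG, or of the higher schemes, in terms of the eigenvalue asymptotics.

Several tools below come from other settings. The commutator identity in Section 2 is from Paige's rounding error analysis [14]. Greenbaum [7] models a perturbed Lanczos recurrence by small intervals around the eigenvalues. A sharp result also needs *lower* bounds on the lengths of such intervals, valid for arbitrarily many steps. Potential theory was applied to superlinear convergence in [2].

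### 1.2. Simplifications

All inner products and norms are those induced by $A$. We set
$$M=\lambda_1A^{-1},\qquad H=I-M,\qquad \mu_i=\lambda_1/\lambda_i .$$
The initial vector is
$$x_0=e_1+\eta y,\qquad y=\sum_{i\ge2}(y,e_i)e_i,\qquad \|y\|=1,$$
where $e_i$ is a unit eigenvector for $\lambda_i$. The iterates stay in the closed span of the $e_i$, so multiplicities play no role. For real $t>0$ we write $\lambda_t=\lambda_{\lceil t\rceil}$ and $\mu_t=\mu_{\lceil t\rceil}$. Further,
$$L=\log\eta^{-2},\qquad m=k-2,\qquad \Sigma=\{0,\mu_2,\mu_3,\dots\}.$$

Throughout, $A$, $y$ and $k\ge3$ are fixed, and $\eta>0$ is sufficiently small. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $A,y,k$.

### 1.3. Assumptions

We assume that there are $a>0$ and $K>0$ with the following properties.

**(A1)** For every $s>0$, $\lambda_{si}/\lambda_i\to s^a$ as $i\to\infty$.

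**(A2)** $\lambda_{i+1}-\lambda_i\ge(i+1)^{-K}$ for all $i$, and
$$\lim_{\delta\to0}\ \limsup_{i\to\infty}\ \frac1i\sum_{0<|l-i|\le\delta i}\log\frac{\lambda_i}{|\lambda_l-\lambda_i|}=0 .$$

**(A3)** $|(y,e_i)|\ge i^{-K}$ for all $i\ge2$.

Given (A1), condition (A2) holds if $\lambda_{i+1}-\lambda_i\ge c\lambda_i/i$. It also holds for the Laplacian on a square; see Section 5.3.

### 1.4. Overview and aim

Under (A1)–(A3), for fixed $k\ge3$ and small $\eta$, we show that the limit
$$q_k(\eta)=\lim_{j\to\infty}(\rho(x_j)-\lambda_1)^{1/(2j)}$$
exists, and that
$$q_k(\eta)\sim\frac{\lambda_1}{\lambda_{\kappa_aL}}\quad(\eta\to0),\qquad 
\kappa_a=\frac1\pi\exp\Big(-\gamma_E+\int_0^\infty\Big(1-\frac{\tanh(at/2)}{\tanh t}\Big)dt\Big).\tag{2}$$

Section 2 writes INVIT($k$) as a perturbed Lanczos recurrence and shows that truncation causes a loss of orthogonality of order $\eta^2$. Section 3 shows that this defect reaches all but boundedly many of the relevant eigenvalues. Section 4 solves the associated capacity problem. Section 5 controls the iteration for all $j$ and proves (2).

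## 2. INVIT($k$) as a perturbed Lanczos recurrence

The numbers
$$\epsilon_j=\frac{(x_j,Hx_j)}{(x_j,x_j)}=1-\frac{\lambda_1}{\rho(x_j)}$$
do not increase, and $\epsilon_0\asymp\eta^2$. Since $1-\mu_2\le H\le1$ on $e_1^\perp$, the Ritz vectors are unique up to scaling, and we may write $x_j=e_1+y_j$ with $y_j\perp e_1$. Each $x_j$ results from applying a nonzero polynomial in $M$ to $x_0$. Hence $y_j\ne0$ by (A3). Put
$$g_j=Hy_j,\quad r_j=g_j-\epsilon_jy_j,\quad s_j=y_j-y_{j+1},$$
$$N_j=\|g_j\|,\quad v_j=g_j/N_j,\quad u_j=s_j/N_j .$$
Terms with a negative index are omitted, except that $\epsilon_i=\epsilon_0$ for $i<0$.

The trial vector $Mx_j$ gives $\epsilon_{j+1}\le\mu_2^2(1+\|y_j\|^2)\epsilon_j$. Therefore
$$\epsilon_{j+1}\le\mu_2\epsilon_j,\qquad \|y_j\|^2\asymp\|s_j\|^2\asymp N_j^2\asymp\epsilon_j .\tag{3}$$
The subspace (1) meets $e_1^\perp$ in $\operatorname{span}\{g_j,s_{j-1},\dots,s_{j-m}\}$, which contains $s_j$. The Ritz conditions thus imply
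$$r_j\perp g_{j-1},\,s_{j-1},\dots,s_{j-m-1}.\tag{4}$$

### 2.1. The recurrence

Local deviations from orthogonality are measured by
$$h_j=\epsilon_{j-m}+\max_{j-m\le i<j}|(v_i,v_j)|,\qquad d_j=\max_{j-2m\le i<j}|(u_i,v_j)|,\qquad S_j=\sum_{i<j}h_i .$$

**Lemma 2.1.** *The coefficient $\tau_j$ of $g_j$ in $s_j$ satisfies $\tau_j\asymp1$. Let*
$$\beta_j=\frac{N_{j+1}}{\tau_jN_j},\qquad \alpha_j=1-\frac1{\tau_j}-\tau_{j-1}\beta_{j-1}^2 .$$
*Then*
$$u_j=\tau_j(v_j+\beta_{j-1}u_{j-1})+\sum_{i=j-m}^{j-1}O(h_j)\,u_i,\tag{5}$$
$$Mv_j=\beta_jv_{j+1}+\alpha_jv_j+\beta_{j-1}v_{j-1}+f_j,\qquad f_j=\sum_{i=j-m}^{j}O(h_j)\,v_i,\tag{6}$$
$$h_j\le C\epsilon_{j-m}+Cd_j\max_{j-m\le i<j}h_i .\tag{7}$$

*Proof.* By (3) and (4),
$$(v_j,v_{j-1})=O(\epsilon_j),\qquad (v_j,u_i)=O(\epsilon_j)\quad(j-m-1\le i<j).\tag{8}$$
As $Hu_j=v_j-(N_{j+1}/N_j)v_{j+1}$, we also have $(Hu_j,u_i)=O(\epsilon_j)$ for $j-m\le i<j$. Thus $v_j,u_{j-1},\dots,u_{j-m}$ are uniformly linearly independent. Consequently, the coefficients in $u_j=\tau_jv_j+\sum_ic_{ji}u_i$ are bounded. Moreover $(Hu_j,u_j)=\tau_j+O(\epsilon_j)$, so $\tau_j\asymp1$.

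The inner product of this expansion with $Hu_i$ gives
$$\tau_ic_{ji}=-\tau_j\,(v_j,\,v_i-\tau_i\beta_iv_{i+1})+O(\epsilon_{j-m}),$$
which proves (5). Applying $H$ to (5) yields (6). For (7), take the inner product of $v_j$ with (5) at an index $i\in[j-m,j-1]$ and use (8). ∎

Let $J$ be the bounded infinite Jacobi matrix with entries $\alpha_j,\beta_j$, and let $J_j$ be its leading $j\times j$ block. Its orthonormal polynomials satisfy $p_0=1$ and
$$\beta_jp_{j+1}(z)=(z-\alpha_j)p_j(z)-\beta_{j-1}p_{j-1}(z).$$
Induction shows that
$$p_j(1)=N_0/N_j.\tag{9}$$
We also use $w_j=\beta_jv_{j+1}-\beta_{j-1}v_{j-1}$. By (8), $(w_j,v_j)=O(h_j)$.

**Lemma 2.2.** *Let $j\ge1$ and $\underline\beta_j=\min\{\frac12,\beta_{j-2m},\dots,\beta_{j-1}\}$. Then*
$$d_j\le\min\{C,\ \underline\beta_j^{-C}S_j\},\qquad \beta_{j-1}\ge(j+1)^{-C}-CS_j .$$

*Proof.* Let $R_{il}=(v_i,v_l)$ for $i<l$ and $R_{il}=0$ otherwise. By (6) and the symmetry of $M$, the matrix $Z=JR-RJ$ is upper triangular, with
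$$Z_{ll}=-(w_l,v_l),\qquad Z_{il}=(v_i,f_l)-(f_i,v_l)\quad(i<l).\tag{10}$$
For $0\le n<2m$ let $Y=J^nR$. Summing the first $j$ diagonal entries of $JY-YJ=J^nZ$ gives
$$\beta_{j-1}(Y_{j,j-1}-Y_{j-1,j})=O(S_j).$$
Hence
$$\beta_{j-1}\cdots\beta_{j-1-n}\,|R_{j-1-n,j}|\le CS_j+C\max_{j-n\le i<l\le j}|R_{il}| .$$
Induction on $l-i$ shows that $|R_{il}|\le\underline\beta_j^{-C}S_j$ for $j-2m\le i<l\le j$. By (5),
$$\beta_{l-1}|(u_{l-1},v_j)|\le C\big(|(u_l,v_j)|+|R_{lj}|+h_l\big)\qquad(l<j).$$
Starting from (8) and descending in $l$ proves the bound on $d_j$.

The $j+1$ numbers $\mu_2,\dots,\mu_{j+2}$ have mutual distances at least $(j+1)^{-C}$. One of them, say $\mu_i$, therefore has at least half that distance from the spectrum of $J_j$. By (6), the vector $\xi=((v_l,e_i))_{l<j}$ satisfies
$$\|(\mu_i-J_j)\xi\|\le\beta_{j-1}+CS_j .$$
Since $\|\xi\|\ge|(v_0,e_i)|\ge ci^{-K}$, the second bound follows. ∎

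### 2.2. The initial phase

**Lemma 2.3.** *For $j\le L^2$ and $i<j$,*
$$h_j\le C\epsilon_{j-m},\qquad \beta_j\ge(j+2)^{-C},\qquad |(v_i,v_j)|\le\eta^2(j+2)^{Cj}.$$

*Proof.* Let $C_1$ be twice the constant in (7), and suppose that $h_i\le C_1\epsilon_{i-m}$ for $i<j$. Then $S_j=O(\eta^2)$. Lemma 2.2 gives $\beta_i\ge(i+2)^{-C}$ for $i<j$, and $d_j\le L^C\eta^2$.

Since $\epsilon_{i+1}/\epsilon_i\asymp\beta_i^2$, the last term in (7) is at most $L^C\eta^2\epsilon_{j-m}$. This closes the induction and proves the first two bounds. Solving (10) for $R_{i,l+1}$ gives
$$\max_i|R_{i,l+1}|\le(l+2)^C\Big(\eta^2+\max_{i<l'\le l}|R_{il'}|\Big),$$
which proves the third. ∎

### 2.3. The truncation defect

In the conjugate gradient method for a linear system, all $v_j$ would be orthogonal. Here orthogonality fails at order $\eta^2$ for every $k$, and the contributions of different steps cannot cancel.

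**Lemma 2.4.** *There is $c_0>0$ such that, for every fixed $j\ge m+1$,*
$$\liminf_{\eta\to0}\ \eta^{-2}\beta_{j-m}\cdots\beta_j\,(v_{j-m},v_{j+1})\ge c_0 .$$

*Proof.* In this proof the indices lie in a fixed finite range, on which the $O$-constants may depend. By Lemma 2.3, $N_j\asymp\eta$, and the $v_j$ are orthonormal up to $O(\eta^2)$. With $\delta_j=\tau_jN_j^2$, equation (5) reads
$$s_j=\tau_jg_j+\frac{\delta_j}{\delta_{j-1}}s_{j-1}+\sum_{i=j-m}^{j-1}O(\eta^2)s_i .\tag{11}$$
Induction on $i$ gives $(g_l,s_i)=O(\eta^4)$ for $i<l$. The same bound follows for $(r_l,s_i)$ and $(Hs_l,s_i)$. Up to errors $O(\eta^4)$, we therefore have, for $i\le l$,
$$\epsilon_j-\epsilon_{j+1}=(g_j+g_{j+1},s_j)=\delta_j,\qquad (y_l,g_i)=(g_l,y_i)=\epsilon_l,\qquad (y_l,s_i)=t_i\epsilon_l .$$
Here $t_0=\tau_0$ and $t_i=\tau_i+t_{i-1}\delta_i/\delta_{i-1}>0$.

Put $\omega_j=-(r_j,s_{j-m-2})$, with $\omega_{m+1}=0$, and let $i=j-m-1\ge0$. By (4) and (11), up to errors $O(\eta^6)$,
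$$(Hs_j,s_i)=\omega_{j+1}+t_i(\epsilon_j^2-\epsilon_{j+1}^2),\qquad (Hs_{j-1},s_i)=t_i(\epsilon_{j-1}^2-\epsilon_j^2),$$
$$(Hg_j,s_i)=(r_j,g_i-g_{i+1})=\frac{\delta_i}{\tau_i\delta_{i-1}}\,\omega_j .$$
The inner product of (11) with $Hs_i$ now gives
$$\omega_{j+1}=\frac{\tau_j\delta_i}{\tau_i\delta_{i-1}}\,\omega_j+t_i\delta_j(\epsilon_{j-1}-\epsilon_{j+1})+O(\eta^6).$$
The middle term is positive. Thus
$$\Omega_j=\frac{\omega_{j+1}}{\delta_{j-m-1}\tau_{j-m}\cdots\tau_j}$$
satisfies $\Omega_{m+1}\ge c_0\eta^2$ and $\Omega_j\ge\Omega_{j-1}-O(\eta^4)$. Finally, (4) and (11) give
$$(g_{j-m},g_{j+1})=\frac{N_{j-m}^2}{\delta_{j-m-1}}\,\omega_{j+1}+\epsilon_{j+1}^2+O(\eta^6).$$
Division by $N_{j-m}^2\tau_{j-m}\cdots\tau_j$ proves the assertion. ∎

## 3. An almost conserved quantity

For $z\in\mathbb C\setminus\Sigma$ consider the bilinear form $G(x,x')=(x,(z-M)^{-1}x')$ on $e_1^\perp$. Let $G_j=G(v_j,v_j)$ and $X_j=\beta_jG(v_j,v_{j+1})$, and define
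$$I_j=\beta_j^2G_jG_{j+1}-X_j-X_j^2,\qquad D_j=1-4I_j=(1+2X_j)^2-4\beta_j^2G_jG_{j+1},$$
with $I_{-1}=0$. Functions of this type generate the integrals of the discrete Neumann system [16].

**Lemma 3.1.** *With $v=v_j$, $w=w_j$ and $f=f_j$,*
$$I_j-I_{j-1}=G(v,w)G(v,f)-G(v,v)G(w,f)-(w,v)G(v,v).\tag{12}$$
*Let $\Delta_i$ be the distance from $\mu_i$ to the rest of $\Sigma$. For $|z-\mu_i|\le\Delta_i/2$,*
$$I_j(z)=\frac{F_{ij}}{z-\mu_i}+O(S_{j+1}\Delta_i^{-2}),\qquad |F_{ij}-F_{i,j-1}|\le Ch_j/\Delta_i .\tag{13}$$

*Proof.* Pairing (6) with $v$ and with $w$ in the form $G$ gives
$$1+X_j+X_{j-1}=(z-\alpha_j)G_j-G(v,f),$$
$$\beta_j^2G_{j+1}-\beta_{j-1}^2G_{j-1}=(z-\alpha_j)G(v,w)-(w,v)-G(w,f).$$
Multiply the second equation by $G_j$ and the first by $G(v,w)=X_j-X_{j-1}$. Their difference is (12).

The double pole of (12) at $\mu_i$ cancels. Hence $(z-\mu_i)(I_j-I_{j-1})$ is analytic in the stated disc and bounded there by $Ch_j/\Delta_i$. This implies (13). ∎

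The next lemma converts the single inequality of Lemma 2.4 into lower bounds for almost all residues. The reason is that the weighted residues are values of one analytic function.

**Lemma 3.2.** *Let $j_0=\lceil\sqrt L\rceil$. For all but at most $C$ indices $2\le i\le L^2$,*
$$|F_{ij_0}|\ge\eta^2L^{-C}.$$

*Proof.* Let $\sigma$ be the spectral measure of $M$ for $v_0$. We write $v_j=\hat v_j(M)v_0$ with a polynomial $\hat v_j$, and likewise for $w_j$ and $f_j$. Suppressing the index $j$ on the right, define the polynomial
$$\Phi_j(z)=-\int\frac{[\hat v(z)\hat w(t)-\hat w(z)\hat v(t)]\,[\hat v(z)\hat f(t)-\hat f(z)\hat v(t)]}{z-t}\,d\sigma(t)-(w,v)\hat v(z)^2 .$$
Put $\Phi=\sum_{j\le j_0}\Phi_j$. The Binet–Cauchy identity and partial fractions turn (12) into
$$I_{j_0}(z)=\int\frac{\Phi(t)}{z-t}\,d\sigma(t),\qquad F_{ij_0}=(v_0,e_i)^2\,\Phi(\mu_i).\tag{14}$$

*Upper bound for $\Phi$.* Let $j\le j_0+1$ and $V=[v_0,\dots,v_{j-1}]$. Lemma 2.3 and (6) give $V^*V=I+O(\eta)$ and $V^*MV=J_j+O(\eta)$. By the min-max principle, the decreasingly ordered zeros $z_n$ of $p_j$ satisfy $|z_n|\le\mu_{n+1}+C\eta$.

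Let $\zeta=(1+\mu_2)/2$ and $\vartheta=(1+\zeta)/2<1$. As $\mu_n\to0$, we obtain for $|z|\le\zeta$
$$\frac{|p_j(z)|}{p_j(1)}\le\prod_{n=1}^j\frac{\zeta+|z_n|}{1-|z_n|}\le C\vartheta^j .$$
Subtracting the recurrences for $\hat v_j$ and $p_j$ gives $|\hat v_j-p_j|\le\eta^2(j+2)^{Cj}\le1$ on this disc. Using (3), (9) and $\vartheta^2\ge\mu_2$, we conclude that
$$|\hat v_j(z)|^2\le C\vartheta^{2j}\eta^2/\epsilon_j .$$
For $|z|=\zeta$ and $j\le j_0$, Lemma 2.3 then yields
$$|\Phi_j(z)|\le Ch_j\max_{j-m\le i\le j+1}|\hat v_i(z)|^2\le(j+2)^C\vartheta^{2j}\eta^2 .$$
Hence $|\Phi|\le C\eta^2$ for $|z|\le\zeta$.

*Lower bound for $\Phi$.* Consider the coefficient of $z^{-m-1}$ in the expansion of $I_j$ at infinity. It is $-\beta_j(v_{j+1},M^mv_j)$ plus a polynomial in the moments $(v_i,M^nv_l)$ with $i,l\in\{j,j+1\}$ and $n<m$.

For $m+1\le j\le j_0$, equation (6) and Lemma 2.3 give, up to errors $O(\epsilon_{j-2m})$,
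$$(v_i,M^nv_l)=(J^n)_{il},\qquad (v_{j+1},M^mv_j)=(J^m)_{j+1,j}+\beta_{j-m}\cdots\beta_{j-1}(v_{j-m},v_{j+1}).$$
If $M$ and the $v_j$ are replaced by $J$ and the coordinate vectors, then $I_j$ vanishes identically by (12). The coefficient in question therefore equals
$$-\beta_{j-m}\cdots\beta_j(v_{j-m},v_{j+1})+O(\eta^2\mu_2^j).$$
By (12), passing from $I_j$ to $I_{j_0}$ changes it by $O(\eta^2\mu_2^j)$. Fix $j$ so large that these errors together are below $c_0\eta^2/4$. Lemma 2.4 and (14) give
$$\max_{[0,\mu_2]}|\Phi|\ge\Big|\int t^m\Phi\,d\sigma\Big|\ge c_0\eta^2/2 .$$

*Conclusion.* By Jensen's formula, $\Phi$ has at most $C$ zeros $\zeta_n$ in $|z|\le(\mu_2+\zeta)/2$. Dividing them out and applying Harnack's inequality gives
$$|\Phi(z)|\ge c\eta^2\prod_n|z-\zeta_n|\qquad(|z|\le\mu_2).$$
The $\mu_i$ with $i\le L^2$ have mutual distances at least $L^{-C}$. Each zero is thus closer than half this distance to at most one of them. For the remaining indices the assertion follows from (14) and (A3). ∎

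## 4. Small intervals around the eigenvalues

We use the following facts about the logarithmic capacity of a compact set $E$ with $\operatorname{cap}E>0$; see [17].

- The minimum of the energy $\iint\log|s-t|^{-1}d\nu\,d\nu$ over probability measures on $E$ is $-\log\operatorname{cap}E$. It is attained only by the equilibrium measure $\nu_E$.
- Removing a countable set does not change the inner capacity.
- Every compactly supported probability measure $\nu$ satisfies
$$\sup_{x\in E}\int\log|x-t|\,d\nu(t)\ge\log\operatorname{cap}E.\tag{15}$$

### 4.1. The limit problem

Intervals of length about $e^{-L}$ lead to a logarithmic energy with an added $L^2$ term. Such energies also occur for soliton gases [10]. In our case the Euler equation can be solved by the Mellin transform, as is classical for boundary value problems in a wedge.

**Lemma 4.1.** *There is a continuous, decreasing probability density $\phi$ on $(0,\infty)$, with $\phi(s)\le C_ps^{-p}$ for each $0<p<1+a/2$, such that*
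$$\int_0^\infty\phi(t)\log t\,dt=\log\kappa_a,\qquad 
\phi(s)-\int_0^\infty\log|s^{-a}-t^{-a}|\,\phi(t)\,dt=a\log\kappa_a\quad(s>0).\tag{16}$$

*Proof.* Let $b=1/2+a/4$. For $0<\operatorname{Re}p<2b$ define
$$\Lambda(p)=\int_0^\infty\frac{\cosh((p-b)t)-\cosh((1-b)t)}{2t\sinh(t/2)\cosh(at/4)}\,dt .$$
The function $\xi\mapsto\Lambda(1+i\xi)$ is a Lévy–Khintchine exponent with the positive Lévy density
$$\frac{e^{(1-b)t}}{4t\sinh(t/2)\cosh(at/4)},\qquad t\in\mathbb R\setminus\{0\}.$$
Hence $e^{\Lambda(p)}=\mathbb E\,U^{p-1}$ in the strip, for a positive random variable $U$ [18, Thms. 8.1 and 25.17]. Put
$$\phi(s)=\mathbb E\big[\pi U^{-1}e^{-\pi s/U}\big].$$
This is a continuous, decreasing probability density with Mellin transform
$$\tilde\phi(p)=\int_0^\infty s^{p-1}\phi(s)\,ds=\pi^{1-p}\Gamma(p)e^{\Lambda(p)} .$$
Monotonicity gives the bounds on $\phi$. Further, $\tilde\phi'(1)=-\log\pi-\gamma_E+\Lambda'(1)=\log\kappa_a$, which is the first identity in (16).

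For $0<\operatorname{Re}p<a/2$ we have the classical integrals
$$\Lambda(p+1)-\Lambda(p)=\int_0^\infty\frac{\sinh((p-a/4)t)}{t\cosh(at/4)}\,dt=\log\tan\frac{\pi p}a,$$
$$\int_0^\infty x^{p-1}\log|1-x^{-a}|\,dx=\frac\pi p\cot\frac{\pi p}a .$$
The first gives $\tilde\phi(p)=\frac\pi p\cot(\frac{\pi p}a)\,\tilde\phi(p+1)$. By the second, the two sides of
$$\phi(s)=\int_0^\infty\log|1-(t/s)^a|\,\phi(t)\,dt$$
have the same Mellin transform. Both sides are continuous, so they are equal. This is the second identity in (16). ∎

### 4.2. Capacity asymptotics

**Lemma 4.2.** *Let $E\subset\mathbb R$ be a compact set depending on $\eta$, and let $\eta\to0$.*

*(a) Suppose that, for all but at most $C$ indices $2\le i\le L^2$, the set $E\cap[\mu_i-\eta,\mu_i+\eta]$ contains an interval of length $\eta^2L^{-C}$. Then $\liminf\operatorname{cap}E/\mu_L\ge\kappa_a^{-a}$.*

*(b) Suppose that every $x\in E$ satisfies $|x|\le2\mu_{L^2}$ or $|x-\mu_i|\le\eta^2L^C$ for some $2\le i\le L^2$. Then $\limsup\operatorname{cap}E/\mu_L\le\kappa_a^{-a}$.*

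*Proof.* We rescale $E$ by $1/\mu_L$ and put $\xi_i=\mu_i/\mu_L$. By (A1), $\xi_{\lceil sL\rceil}\to s^{-a}$ locally uniformly. Potter's bounds [4, Thm. 1.5.6] give $\xi_i\le C(L/i)^{a+1}$ for $i\le L$.

(a) Let $\phi_n$ be the normalized restriction of $\phi$ to $[1/n,n]$. Spread a mass proportional to $\phi_n(i/L)$ uniformly over the $i$th interval, with total mass one.

The uniform probability measure on one interval has energy $L(1+o(1))$. The diagonal part of the total energy thus tends to $\int\phi_n^2$. The remaining part is a Riemann sum, whose terms with $0<|l-i|\le\delta i$ are negligible as $\delta\to0$ by (A2). The energy therefore tends to
$$\int\phi_n^2-\iint\log|s^{-a}-t^{-a}|\,\phi_n(s)\phi_n(t)\,ds\,dt .$$
By dominated convergence and (16), this tends to $a\log\kappa_a$ as $n\to\infty$.

(b) Let $\chi(t)=1/(2\sqrt t)$ on $(0,1)$ and $\chi=0$ elsewhere. For $0<\delta<1$ put $\phi^\delta=(1-\delta)\phi+\delta\chi$. Let $\xi(t)=\xi_i$ on the cell $(i-2)/L<t\le(i-1)/L$, $i\ge2$. Then $\xi(t)\to t^{-a}$ and $\xi(t)\le C(1+t^{-a-1})$. By (15), it suffices to show that
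$$\limsup\int\log|x-\xi(t)|\,\phi^\delta(t)\,dt\le-a\log\kappa_a+C\delta\tag{17}$$
for any sequence of points $x$ from the rescaled sets. We may assume that $x\to x_*\in[0,\infty]$.

If $x_*=0$, then (17) follows from the reverse Fatou lemma and the first identity in (16).

If $x_*=s^{-a}\in(0,\infty)$, then $|x-\xi_i|\le e^{-L(1-o(1))}$ for an index with $i/L\to s$. The $i$th cell contributes at most $-\phi^\delta(s)+o(1)$. By the reverse Fatou lemma and (16), the other cells contribute at most
$$(1-\delta)(\phi(s)-a\log\kappa_a)+\delta\big(a\log^+(1/s)+C\big)+o(1).$$
Since $a\log^+(1/s)\le\chi(s)+C$, we obtain (17).

If $x_*=\infty$, then $i/L\to0$. The $i$th cell contributes at most $-\frac\delta3\sqrt{L/i}$, and the others at most $C\log(L/i)$. The sum tends to $-\infty$. ∎

## 5. The convergence factor

### 5.1. Control of all iteration steps

Let $W_j=\beta_j(p_jv_{j+1}-p_{j+1}v_j)$. We use the quadratic form
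$$Q_j=G(W_j,W_j)-\beta_jp_jp_{j+1}=\beta_j^2G_{j+1}p_j^2-\beta_j(1+2X_j)p_jp_{j+1}+\beta_j^2G_jp_{j+1}^2,\tag{18}$$
which plays the role of a Turán determinant [6]. From $W_j-W_{j-1}=-p_j((z-M)v_j+f_j)$ we get
$$Q_j-Q_{j-1}=-(w_j,v_j)p_j^2-p_jG(W_j+W_{j-1},f_j).$$
Thus, for real $z$ in a fixed bounded set,
$$|Q_j-Q_{j-1}|\le\frac{Ch_j}{\operatorname{dist}(z,\Sigma)}\,(p_{j-1}^2+p_j^2).\tag{19}$$

**Lemma 5.1.** *Let $E'\subset[-1,1]$ be compact, $0<\delta\le1$ and $i_0<j$. Suppose that $\operatorname{dist}(E',\Sigma)\ge\delta$, and that $D_i\le-\delta$ on $E'$ for $i_0\le i<j$. Then*
$$\beta_0\cdots\beta_{j-1}\ge\frac{c\,\delta^3\exp\big(-C\delta^{-6}\sum_{i_0<i<j}h_i\big)}{\max_{E'}(|p_{i_0}|+|p_{i_0+1}|)}\,(\operatorname{cap}E')^j .$$

*Proof.* The assumptions give $\beta_i^2\ge\delta^3/4$. The matrix of the form (18) has entries $O(1/\delta)$ and determinant $-\beta_i^2D_i/4\ge\delta^4/16$. Hence
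$$|Q_i|\ge c\delta^5(p_i^2+p_{i+1}^2).$$
By (19), $|Q_i|\le(1+C\delta^{-6}h_i)|Q_{i-1}|$ for $i_0<i<j$. This bounds $|p_j|$ on $E'$. The polynomial $\beta_0\cdots\beta_{j-1}p_j$ is monic, so by (15) its maximum modulus on $E'$ is at least $(\operatorname{cap}E')^j$. ∎

Let $E_-$ be the union of the intervals
$$\{t\in\mathbb R:\ 1\le F_{ij_0}/(t-\mu_i)\le2\}$$
over the nonexceptional indices of Lemma 3.2. By that lemma and (13), Lemma 4.2(a) applies to $E_-$, and $\operatorname{dist}(E_-,\Sigma)\ge\eta^3$.

**Lemma 5.2.** *For all $j\ge0$ we have $h_j\le C\eta^2\mu_2^{j/2}$. For all $j\ge j_0$ we have $D_j\le-1$ on $E_-$.*

*Proof.* For $j\le L^2$, Lemma 2.3 gives the first assertion with a constant that we take to be at least one. Let $j>L^2$ and assume this bound for all smaller indices. For $j_0\le l<j$ and nonexceptional $i$, (13) gives
$$|F_{il}-F_{ij_0}|\le\eta^2L^C\mu_2^{j_0/2}=o(|F_{ij_0}|).$$
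Therefore $I_l\ge1/2$ and $D_l\le-1$ on $E_-$.

Apply Lemma 5.1 with $E'=E_-$, $\delta=\eta^3$ and $i_0=\lfloor L^2\rfloor-1$. The exponential factor is close to one, and the denominator is at most $L^{CL^2}$ by Lemma 2.3. Also $\operatorname{cap}E_-\ge L^{-C}$. It follows that
$$\beta_0\cdots\beta_{j-1}\ge L^{-Cj}.\tag{20}$$

Call $l\le j$ *bad* if $d_l>\eta$. By Lemma 2.2, a bad index has $\underline\beta_l<\eta^c$. Since the $\beta_l$ are bounded, (20) allows at most $Cj(\log L)/L$ bad indices.

Let $b_l=\max_{i\le l}h_i/(\eta^2\mu_2^i)$. By (7),
$$b_l\le\max\{b_{l-1},\,C+Cd_lb_{l-1}\}.$$
The quantity $\max\{b_l,2C\}$ thus grows only at bad indices, and there by a bounded factor. For small $\eta$ we obtain
$$b_j\le C^{1+Cj(\log L)/L}\le\mu_2^{-j/2}.$$
This closes the induction and proves both assertions. ∎

### 5.2. The main result

**Theorem 5.3.** *Assume (A1)–(A3), fix $k\ge3$, and start INVIT($k$) at $x_0=e_1+\eta y$. For all sufficiently small $\eta>0$ the limit*
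$$q_k(\eta)=\lim_{j\to\infty}(\rho(x_j)-\lambda_1)^{1/(2j)}$$
*exists and is positive. With $\kappa_a$ from (2),*
$$q_k(\eta)=(1+o(1))\,\frac{\lambda_1}{\lambda_{\lceil\kappa_a\log\eta^{-2}\rceil}}\qquad(\eta\to0).$$

*Proof. Step 1: the limit set.* By (12) and Lemma 5.2, the $D_j$ converge locally uniformly on $\mathbb C\setminus\Sigma$ to an analytic function $D$ with
$$|D(z)-1|\le C\eta^2\big(\operatorname{dist}(z,\Sigma)^{-2}+\operatorname{dist}(z,\Sigma)^{-1}\big).$$
The compact set
$$E=\Sigma\cup\{t\in\mathbb R\setminus\Sigma:\ D(t)\le0\}$$
therefore lies within distance $C\eta$ of $\Sigma$. By (13) it satisfies the assumption of Lemma 4.2(b), and by Lemma 5.2 it contains $E_-$. Thus
$$\operatorname{cap}E\sim\kappa_a^{-a}\mu_L\sim\mu_{\kappa_aL}.\tag{21}$$

*Step 2: the zeros of $p_j$.* Fix $\eta$. Consider any subsequence along which three limits exist:

- the normalized zero counting measures of $p_j$ tend to $\nu$;
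- the averages of the spectral measures of $v_0,\dots,v_{j-1}$ tend to a measure $\bar\sigma$ on $\Sigma$;
- $(\beta_0\cdots\beta_{j-1})^{1/j}$ tends to $\bar\beta$.

Lemma 5.1 gives $\bar\beta\ge\operatorname{cap}E'$ for every compact real set $E'\subset\{D<0\}$. As $E\setminus\{D<0\}$ is countable, $\bar\beta\ge\operatorname{cap}E>0$.

Let $z$ be real and large, and put $\psi_j=p_{j+1}/p_j$. The recurrence gives $\psi_j\ge2$, $\beta_j\psi_j=z+O(1)$ and
$$\beta_{j+1}\psi_{j+1}'=1+\beta_j\psi_j'/\psi_j^2\in[1,\tfrac43].\tag{22}$$
By (19) and $h_j\to0$, we have $Q_j/p_j^2\to0$. Equation (18) then shows that
$$(2\beta_jG_j\psi_j-1-2X_j)^2=D_j+4G_jQ_j/p_j^2\to D .$$
The expression in parentheses is positive for large $z$. Using (18) once more, we find
$$\beta_jG_j\psi_j-\beta_jG_{j+1}/\psi_j\to\sqrt D .$$
Multiplication by $\psi_j'/\psi_j$ and (22) give
$$\sqrt D\,\frac{\psi_j'}{\psi_j}=G_{j+1}+G_j\beta_j\psi_j'-G_{j+1}\beta_{j+1}\psi_{j+1}'+o(1).$$
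Averaging over $j$ and squaring yields
$$D(z)\Big(\int\frac{d\nu(t)}{z-t}\Big)^2=\Big(\int\frac{d\bar\sigma(t)}{z-t}\Big)^2 .$$
This identity extends analytically to nonreal $z$. Near a real point outside $E$, the Stieltjes transform of $\nu$ thus has continuous real boundary values. By Stieltjes inversion, $\nu$ is supported in $E$.

For nonreal $z$, the Christoffel–Darboux formula
$$\beta_j\operatorname{Im}(p_{j+1}\bar p_j)=\operatorname{Im}z\sum_{l\le j}|p_l|^2$$
implies $|p_{j+1}(z)|\ge c|\operatorname{Im}z|$. Hence $\int\log|z-t|\,d\nu(t)\ge\log\bar\beta$. By upper semicontinuity this holds for real $z$ too. Integration with respect to $\nu$ gives
$$\log\bar\beta\le\iint\log|s-t|\,d\nu\,d\nu\le\log\operatorname{cap}E .$$
Therefore $\bar\beta=\operatorname{cap}E$ and $\nu=\nu_E$, independently of the subsequence.

*Step 3: evaluation at $z=1$.* By (9), $p_j(1)>0$ for every $j$, so all zeros lie below $1$. The confluent Christoffel–Darboux formula and (3) give
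$$\frac{\psi_j'(1)}{\psi_j(1)}=\tau_j\sum_{i\le j}\frac{N_j^2}{N_i^2}\le C .$$
Since $\log p_j$ is concave on $[1,\infty)$, it follows that
$$0\le\log\frac{p_j(t)}{p_j(1)}\le Cj(t-1)\qquad(t>1).$$
We divide by $j$, let $j\to\infty$ using Step 2, and then let $t\downarrow1$. With (3) and (9), this proves
$$q_k(\eta)=\lim_{j\to\infty}N_j^{1/j}=\operatorname{cap}E\cdot\exp\Big(-\int\log(1-t)\,d\nu_E(t)\Big)>0.\tag{23}$$

It remains to let $\eta\to0$. For fixed $i$, let $\nu_i$ be the mass of $\nu_E$ within distance $\eta^2L^C$ of $\mu_i$. The diameter of $E$ is less than one, so
$$\nu_i^2L/2\le-\log\operatorname{cap}E=O(\log L).$$
Thus $\nu_i\to0$, and $\nu_E$ tends to the point mass at zero. The exponential factor in (23) tends to one, and (21) completes the proof. ∎

**Remark 5.4.** The condition $k\ge3$ is needed. For $k=2$ one has $Hv_j=v_j/\tau_j-\beta_jv_{j+1}$ with $\tau_j\asymp1$. The symmetry $(Hv_j,v_{j+1})=(v_j,Hv_{j+1})$ and (8) give $\beta_{j+1}\ge\beta_j-C\epsilon_j$, which is Akaike's monotonicity [1] up to a summable error. As $\beta_0\ge c$, the ratios $N_{j+1}/N_j$ stay bounded away from zero, uniformly in $j$ and in small $\eta$.

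### 5.3. Model problems

For $-u''$ on $(0,\pi)$ with Dirichlet conditions, $\lambda_i=i^2$ and $a=2$. The integral in (2) vanishes, so $\kappa_2=e^{-\gamma_E}/\pi$. Under (A3), for every fixed $k\ge3$,
$$q_k(\eta)\sim\frac{\pi^2e^{2\gamma_E}}{L^2}.$$

The test problem of [12] is a finite section of the Dirichlet Laplacian on $[0,\pi]^2$. The distinct eigenvalues of this operator are the sums of two positive squares. By Landau's theorem [11], their number up to $t$ is
$$K_0\,\frac{t}{\sqrt{\log t}}\Big(1+O\Big(\frac1{\log t}\Big)\Big),\qquad K_0=0.7642\ldots$$
(Excluding a zero summand affects only $O(\sqrt t)$ numbers.) Hence $\lambda_i\sim i\sqrt{\log i}/K_0$, and (A1) holds with $a=1$.

The error term gives $|\lambda_l-\lambda_i|\ge c\lambda_i|l-i|/i$ for $Ci/\log i\le|l-i|\le i/2$. For the closer indices we use $|\lambda_l-\lambda_i|\ge|l-i|$. The average in (A2) is then at most
$$C\delta\log(1/\delta)+C\,\frac{\log\log i}{\log i},$$
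so (A2) holds. The integral in (2) equals one, and $\kappa_1=e^{1-\gamma_E}/\pi$. Under (A3), for every fixed $k\ge3$,
$$q_k(\eta)\sim\frac{2\pi e^{\gamma_E-1}K_0}{L\sqrt{\log L}} .$$
This limit concerns late iterations from accurate initial vectors. It does not predict the factors tabulated in [12], which were measured over steps 3 to 8 from random initial vectors.

## 6. Conclusion

Under (A1)–(A3), the schemes with $k\ge2$ fall into three classes as the initial error tends to zero.

| Scheme | Asymptotic convergence factor as $\eta\to0$ |
|---|---|
| $k=2$ | bounded away from zero |
| every fixed $k\ge3$ | $\sim\lambda_1/\lambda_{\lceil\kappa_a\log\eta^{-2}\rceil}$ |
| no truncation | zero |

A truncated scheme with $k\ge3$ finally converges like inverse iteration from which about $\kappa_a\log\eta^{-2}$ eigenvalues have been deflated. Since $q_k(\eta)/q_3(\eta)\to1$, no fixed number of additional iterates improves on LOPCG at leading order. In this regime, the theorem supports the experimental assessment of the higher schemes in [12].

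The analysis assumes exact arithmetic and the exact inverse of an operator with infinitely many eigenvalues. Inexact preconditioners, and values of $k$ that grow as $\eta\to0$, are not covered.
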